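# Energy Estimates for Fractional Linear Systems with an Analytic Vanishing Delay in the Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation ${}^CD_t^\alpha u(t)+Au(t)+A_1u(\delta(t))=0$, $0<\alpha\le1$, in a Hilbert space. The operators are nonnegative and self-adjoint, and $\delta$ is real analytic at the origin, with $0<\delta(t)<t$ for small $t>0$. We determine the delays for which an energy estimate holds on a short time interval, uniformly in both operators. For $\alpha<1$ they are exactly those with $\delta'(0)=1$. For $\alpha=1$ the Schwarzian derivative of $\delta$ at the origin must also be nonpositive. For these delays, local solutions with finite-energy data exist whatever the order or size of $A_1$, and they are unique if $A$ and $A_1$ commute. Approximate controllability is inherited from the undelayed system. For every other delay in this class, the diffusion equation with a delayed Laplacian loses infinitely many derivatives.

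## 1. Introduction

The object of this paper is the linear delay system

$$
{}^CD_t^\alpha u(t)+Au(t)+A_1u(\delta(t))=B\mu(t),\qquad t\in J=[0,a],\tag{1.1}
$$

with the initial condition

$$
u(0)=u_0.\tag{1.2}
$$

Here $0<\alpha\le1$, and $A,A_1$ are nonnegative self-adjoint operators in a separable complex Hilbert space $H$, with $V=D(A^{1/2})\cap D(A_1^{1/2})$ dense. The operator $B$ is bounded from a Hilbert space $U$ to $H$, and $\mu\in L^\infty(J;U)$. Throughout, $\delta$ is real analytic near $0$ and $0<\delta(t)<t$ for small $t>0$. The lag $t-\delta(t)$ vanishes initially, so no history is prescribed and the method of steps cannot start.

Debbouche and Torres [3] admit terms $A_iu(\delta_i(t))$, with closed operators $A_i$, inside a bounded nonlinearity. In their example the principal part has order two, while the $j$th space derivative is evaluated at time $\sin(t/j)$ for $j$ up to any fixed order. Their boundedness hypothesis excludes linear dependence on these terms. This suggests a question: *for which vanishing delays may the delayed term dominate the principal part?*

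Earlier results are discouraging. With a constant lag, $u_t=\Delta u(t-\tau)$ is ill posed [5]. An undelayed term of the same order restores well-posedness [4, 12], but one of lower order generally does not [12]. Ishizaka [9] has recently found the sharp threshold for energy bounds that are uniform over small constant lags and admit forcing: the bound of the delayed form must be smaller than the coercivity constant of the undelayed one. Among vanishing delays, the pantograph delays $\delta(t)=\beta t$, $0<\beta<1$, produce unbounded oscillations [10, 15]. Kawagishi and Yamanaka [11] treat delayed derivatives of arbitrary order when $\sup\delta(t)/t<1$, but in Gevrey classes.

We answer the question for analytic delays. Theorem 3.2 shows that an energy estimate independent of $A$ and $A_1$ holds for short times exactly when $\delta'(0)=1$ and, if $\alpha=1$,

$$
S\delta(0):=\delta'''(0)-\tfrac32\delta''(0)^2\le0 .
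$$

No smallness, relative boundedness or commutation is needed, and $A$ may vanish. In particular, $u_t=\Delta u(\sin t)$ is locally well posed in $L^2$. To our knowledge, neither this fact nor the role of the Schwarzian derivative has been observed before. The estimate concerns the unforced equation, and our controls vanish near $t=0$. For unbounded operators we prove uniqueness only when they commute.

We first straighten the delay by an Abel function, a classical device [16]; see [13] for the role of the dynamics of $\delta$ in analyticity. We then apply a Borel transform, as is customary for parabolic germs [6]. The new step is an energy argument in the Borel variable, where the delay becomes a positive decreasing coefficient.

Section 2 prepares these transformations. Section 3 contains the characterization and its consequences. Section 4 returns to the delays of [3].

## 2. Preliminaries

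Inner products are linear in the first argument, and the constants $C,c>0$ may change from line to line. We take $a$ so small that $\delta$ is increasing and $0<\delta(t)<t$ on $(0,a]$. Set

$$
|v|_L^2=\|A^{1/2}v\|^2+\|A_1^{1/2}v\|^2,\qquad \|v\|_V^2=\|v\|^2+|v|_L^2 .
$$

For bounded operators, $|v|_L=\|L^{1/2}v\|$ with $L=A+A_1$.

**Definition 2.1.** The fractional integral and the Caputo derivative are

$$
I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds,\qquad {}^CD_t^\alpha f=\frac d{dt}I^{1-\alpha}(f-f(0)).
$$

**Definition 2.2.** A weak solution of (1.1)–(1.2) is a function $u\in C(J;D(A^{1/2}))$ such that $u\circ\delta\in C(J;D(A_1^{1/2}))$ and, in $V^*$,

$$
u=u_0+I^\alpha\big[-Au-A_1u\circ\delta+B\mu\big].\tag{2.1}
$$

If $A$ and $A_1$ are bounded, the Neumann series gives a unique solution. We write $y(t;\nu,\lambda)$ for the solution with $H=\mathbb C$, $A=\nu$, $A_1=\lambda$, $u_0=1$ and $\mu=0$. It is entire in $(\nu,\lambda)$.

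**Remark 2.3.** Rescaling time multiplies the operators and $S\delta(0)$ by positive constants. When $\delta'(0)=1$, we may therefore assume that

$$
\delta(t)=t-\frac{t^{m+1}}m+O(t^{m+2})\tag{2.2}
$$

for an integer $m\ge1$. In the variable $x=t^{-m}$ the delay becomes

$$
g(x)=\delta(x^{-1/m})^{-m}=x+1+O(|x|^{-1/m}).
$$

If $m\ge2$, then $S\delta(0)\le0$. If $m=1$, then

$$
g(x)=x+1+\frac bx+O(|x|^{-2}),\qquad b=-\frac{S\delta(0)}6 .\tag{2.3}
$$

The next lemma is the classical construction of the Fatou coordinate [14, §10], with the estimates that we need.

**Lemma 2.4.** *Assume (2.2). For large $R\geq1$, put $\Sigma=\{X:|\arg(X-R)|<2\pi/3\}$ and $r=X^{-1/m}$. There is a function $h(r)$, holomorphic for $X\in\Sigma$ and real for real $X$, with $h(0+)=0$ and*

$$
|h'(r)-1|+|rh''(r)|\le C|r|^{1/2}\le\tfrac12,\tag{2.4}
$$

*such that $\tau(X)=h(X^{-1/m})$ satisfies $\delta(\tau(X))=\tau(X+1)$ for $X>R$. If $m=1$, the function $\gamma(X)=-1/(X\tau'(X))$ satisfies*

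$$
\gamma(X)=X+2b\log X+O(1).\tag{2.5}
$$

*Proof.* A sector of half-angle $5\pi/6$ about the positive axis, with vertex far to the right, is invariant under $g$. There $g'(x)=1+O(|x|^{-1-1/m})$, and the iterates satisfy $|g^n(x)|\ge c(|x|+n)$. Hence

$$
\prod_{n\ge0}g'(g^n(x))=1+O(|x|^{-1/m}).
$$

Let $\Phi$ be a primitive of this product that is real on the real axis. The function $\Phi\circ g-\Phi$ has derivative zero and limit one, so it equals one. By Rouché's theorem, $\Phi$ has an inverse $x(X)$ on a distant sector of half-angle $3\pi/4$, and $x'(X)=1+O(|X|^{-1/m})$.

Put $\tau(X)=x(X)^{-1/m}$. Then $h'(r)=(X/x(X))^{1+1/m}x'(X)$, and Cauchy's estimates give (2.4).

If $m=1$, the function $\Psi(x)=x-b\log x$ satisfies $\Psi\circ g-\Psi-1=O(|x|^{-2})$. Summing along orbits gives $\Phi=\Psi+O(1)$, so $x(X)=X+b\log X+O(1)$. Since $\gamma=x^2/(Xx')$, (2.5) follows. ∎

Put $\kappa=\alpha/m$. Let $\mathcal H$ consist of the holomorphic maps $F:\Sigma\to H$ with $F(X)=F_\infty+O(|X|^{-\kappa})$ on $\Sigma$. We denote Laplace transforms by hats. Laplace inversion along the boundary of $\Sigma+1/w$ gives $F-F_\infty=\hat f$, where $f$ is smooth on $(0,\infty)$ and $\|f(w)\|\le Cw^{\kappa-1}e^{Rw}$. The Borel transform

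$$
\mathcal BF(w)=F_\infty+\int_0^wf(v)\,dv
$$

is thus locally absolutely continuous on $[0,\infty)$, and $\widehat{\mathcal BF}(X)=F(X)/X$ for $\operatorname{Re}X>R$.

The substitution $s=h(\rho r)$ shows that $(I^\alpha f)\circ\tau=\mathcal I(f\circ\tau)$, where

$$
\mathcal IF(X)=\frac{X^{-\kappa}}{\Gamma(\alpha)}\int_0^1(1-\rho)^{\alpha-1}\big(1+e(X,\rho)\big)F(X\rho^{-m})\,d\rho,\tag{2.6}
$$

$$
1+e(X,\rho)=h'(\rho r)\Big(\int_0^1h'\big((\rho+v(1-\rho))r\big)\,dv\Big)^{\alpha-1}.
$$

The sector $\Sigma$ is invariant under $X\mapsto X+1$ and $X\mapsto X\rho^{-m}$, $0<\rho\le1$. By (2.4), $e$ is holomorphic in $X\in\Sigma$ and

$$
|e|+\rho^{1/2}|\partial_\rho e|\le C|X|^{-1/(2m)}.\tag{2.7}
$$

Therefore $\mathcal I$ maps bounded holomorphic functions into $\mathcal H$, with $(\mathcal IF)_\infty=0$.

**Lemma 2.5.** *Assume (2.2), let $A,A_1$ be bounded, and let $\mu=0$. Then $Y=u\circ\tau$ extends to an element of $\mathcal H$, and*

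$$
Y=u_0+\mathcal IF,\qquad F=-AY-A_1Y(\cdot+1)\in\mathcal H.\tag{2.8}
$$

*Proof.* On $\Sigma$, the quantity $[X]=\operatorname{Re}X+|\operatorname{Im}X|$ is comparable to $|X|$. It is homogeneous and increases under $X\mapsto X+1$. By (2.6) and induction, the $n$th term of the Neumann series for (2.8) is bounded by $C^n[X]^{-n\kappa}\|u_0\|/\Gamma(1+n\alpha)$. The sum belongs to $\mathcal H$. It equals $u\circ\tau$ for large real $X$ by uniqueness in (2.1). ∎

We also need two standard facts. Here $\mathcal F$ is the Fourier transform, and $\|\omega\|_{BV}$ is the supremum of $|\omega|$ plus the total variation of $\omega$.

**Lemma 2.6.** *Let $f_1,f_2\in L^1(\mathbb R;H)$, and suppose that $\langle\mathcal Ff_1,\mathcal Ff_2\rangle$ is integrable. If $f_2$ is bounded, Parseval's formula holds for $f_1,f_2$. If $0<\alpha<1$, then*

$$
\Big|\int\omega\,\langle\mathcal Ff_1,\mathcal Ff_2\rangle\Big|\le C_\alpha\|\omega\|_{BV}\,\big\||w|^{\alpha/2}f_1\big\|_{L^2}\big\||w|^{-\alpha/2}f_2\big\|_{L^2}.
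$$

The first assertion is Fourier inversion for the continuous correlation of $f_1$ and $f_2$. When $\omega$ is the indicator of an interval, the second follows from the boundedness of the Hilbert transform on $L^2(|w|^\alpha dw)$ [8]. Integration against $d\omega$ gives the general case.

**Lemma 2.7** (Phragmén–Lindelöf; see [2, §6.2]). *If $f$ is entire of exponential type at most $\ell$ and $|f(\xi)|\le C(1+|\xi|)^N$ on $\mathbb R$, then $|f(i\xi)|\le C'(1+\xi)^Ne^{\ell\xi}$ for $\xi\ge0$.*

## 3. Main results

We use the following hypotheses.

- **(H₁)** $\delta'(0)=1$.
- **(H₂)** Either $\alpha<1$, or $S\delta(0)\le0$.
- **(H₃)** The undelayed system ${}^CD_t^\alpha u+Au=B\mu$ is approximately controllable with bounded controls at some positive time, that is, the states reached from zero are dense in $H$.

The main ingredient is a positivity property of fractional integration in the Borel variable.

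**Lemma 3.1.** *Assume (2.2) and (H₂). There is $\sigma_0\ge2R$, depending only on $\alpha$ and $\delta$, with the following property. If $F\in\mathcal H$, $\eta=\mathcal BF$ and $\phi=(\mathcal B\mathcal IF)'$, then*

$$
P(\sigma):=\operatorname{Re}\int_0^\infty e^{-2\sigma w}\langle\phi,\eta\rangle\,dw\ge0\qquad(\sigma\ge\sigma_0).
$$

*Proof.* We have $\hat\eta=F/X$ and $\hat\phi=\mathcal IF$. Write $X=\sigma+i\theta$, with $\sigma\ge2R$.

*Step 1: the case $\alpha=1$.* Here $(\mathcal IF)'=\tau'F$, so $\widehat{w\phi}=\hat\eta/\gamma$. Parseval's formula gives

$$
-P'(\sigma)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\frac1{\gamma(X)}\,\|\hat\eta(X)\|^2\,d\theta .
$$

If $m\ge2$, then $\gamma=mX^{1/m}/h'(r)$, so $|\arg\gamma|\le\pi/4+\pi/6$. If $m=1$, then $b\ge0$, and (2.5) gives $\operatorname{Re}\gamma\ge\sigma-C$. In both cases $P$ is nonincreasing beyond a point independent of $F$. Since $P(\sigma)\to0$ as $\sigma\to\infty$, the assertion follows.

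*Step 2: the principal part for $\alpha<1$.* For $\epsilon<1$ and $f$ locally of bounded variation, extended by zero to $w<0$, put

$$
\partial^\epsilon f(w)=\int_{[0,w]}\frac{(w-v)^{-\epsilon}}{\Gamma(1-\epsilon)}\,df(v),\qquad
\mathcal Kf(w)=\int_0^1\frac{(1-\rho)^{\alpha-1}}{\Gamma(\alpha)}f(\rho^mw)\,d\rho .
$$

Thus $\widehat{\partial^\epsilon f}=X^\epsilon\hat f$. Let $d=(1-\alpha-\kappa)/2$, so that $|d|<1/2$ and $d+\alpha<1$. Define

$$
\phi_0=\partial^{1-\kappa}\mathcal K\eta,\qquad p=\partial^d\eta,\qquad q=\partial^{d+\alpha}\mathcal K\eta .
$$

We claim that, for every $T>0$ and with $c=c(\alpha,m)$,

$$
\operatorname{Re}\int_0^T\langle\phi_0,\eta\rangle\,dw\ge c\int_0^T\big(w^{-\alpha}\|p\|^2+w^\alpha\|q\|^2\big)\,dw.\tag{3.1}
$$

To prove this, replace $\eta$ by $\eta\mathbf 1_{[0,T)}$, which changes none of the four functions on $(0,T)$. Consider the Mellin transform

$$
\mathcal Mf(\theta)=\int_0^\infty w^{-s-1}f(w)\,dw,\qquad s=-\kappa/2+i\theta .
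$$

For $f=\mathbf 1_{[0,v)}$, Euler's beta integral gives

$$
\mathcal M(w^\epsilon\partial^\epsilon f)=\frac{\Gamma(1+s)}{\Gamma(1+s-\epsilon)}\mathcal Mf,\qquad
\mathcal M(\mathcal Kf)=\frac{\Gamma(1+ms)}{\Gamma(1+ms+\alpha)}\mathcal Mf,
$$

with absolutely convergent integrals. Both $\eta$ and $\mathcal K\eta$ are superpositions of these indicators against finite measures that integrate $v^{\kappa/2}$. The formulas therefore apply to them. Also $\mathcal M\eta=O((1+|\theta|)^{-1})$. Parseval's formula in the variable $\log w$ yields

$$
\int_0^T\langle\phi_0,\eta\rangle\,dw=\frac1{2\pi}\int_{\mathbb R}M(\theta)\|\mathcal M\eta\|^2\,d\theta,
$$

$$
M(\theta)=\frac{\Gamma(1-\kappa/2+i\theta)}{\Gamma(\kappa/2+i\theta)}\cdot\frac{\Gamma(1-\alpha/2+im\theta)}{\Gamma(1+\alpha/2+im\theta)} .
$$

For $0<x_1<x_2<x_1+1$ and $\theta\ge0$,

$$
\arg\frac{\Gamma(x_2+i\theta)}{\Gamma(x_1+i\theta)}=\int_{x_1}^{x_2}\sum_{n\ge0}\frac{\theta}{(x+n)^2+\theta^2}\,dx\in[0,\pi/2),
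$$

because the integral over $[x_1,x_1+1]$ equals $\arg(x_1+i\theta)$. The two factors of $M$ thus have arguments of opposite signs, and $|\arg M|<\pi/2$. By Stirling's formula, $M(\theta)\sim m^{-\alpha}(i\theta)^{2d}$ as $|\theta|\to\infty$. Since $|2d|<1$, we obtain

$$
\operatorname{Re}M(\theta)\ge c(1+|\theta|)^{2d}.
$$

On the other hand, the Mellin transforms of $w^dp$ and $w^{d+\alpha}q$ are bounded by $C(1+|\theta|)^d\|\mathcal M\eta\|$. Their squared $L^2$ norms equal $2\pi\int_0^\infty w^{-\alpha}\|p\|^2$ and $2\pi\int_0^\infty w^\alpha\|q\|^2$. This proves (3.1).

Return to the untruncated $\eta$, and integrate (3.1) against $2\sigma e^{-2\sigma T}dT$. With $\|f\|_\pm^2=\int_0^\infty e^{-2\sigma w}w^{\pm\alpha}\|f\|^2\,dw$, we get

$$
\operatorname{Re}\int_0^\infty e^{-2\sigma w}\langle\phi_0,\eta\rangle\,dw\ge c\big(\|p\|_-^2+\|q\|_+^2\big).\tag{3.2}
$$

*Step 3: the remainder for $\alpha<1$.* The bounded function

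$$
Z(X)=\frac1{\Gamma(\alpha)}\int_0^1(1-\rho)^{\alpha-1}F(X\rho^{-m})\,d\rho
$$

equals $X\widehat{\mathcal K\eta}$. Hence $\hat\phi_0=X^{-\kappa}Z$ and $\hat q=X^{d+\alpha-1}Z$. Set

$$
k_1(X,\rho)=\frac{(1-\rho)^{\alpha-1}}{\Gamma(\alpha)}\big(e(X,\rho)-e(X,1)\big),\qquad
k(X,\rho)=-\int_\rho^1\frac{(v-\rho)^{-\alpha}}{\Gamma(1-\alpha)}\,\partial_vk_1(X,v)\,dv .
$$

By (2.7), $k_1(X,1)=0$ and $|\partial_\rho k_1|\le C|X|^{-1/(2m)}\rho^{-1/2}(1-\rho)^{\alpha-1}$. Consequently,

$$
|k(X,\rho)|\le C|X|^{-1/(2m)}\rho^{-1/2},\qquad
k_1(X,\rho)=\int_\rho^1\frac{(v-\rho)^{\alpha-1}}{\Gamma(\alpha)}k(X,v)\,dv .
$$

Insert this in (2.6) and use Fubini's theorem:

$$
\begin{aligned}
\hat\phi-\hat\phi_0&=X^{-\kappa}\Big(e(X,1)Z(X)+\int_0^1k(X,\rho)\rho^\alpha Z(X\rho^{-m})\,d\rho\Big)\\
&=X^d\Big(e(X,1)\hat q+\int_0^1k(X,\rho)\,\hat q_\rho\,d\rho\Big),
\end{aligned}
$$

where $q_\rho(w)=\rho^{m(d+\alpha)+\alpha}q(\rho^mw)$. A change of variable gives $\|q_\rho\|_+\le\rho^{\alpha/2}\|q\|_+$.

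Pair this identity with $\hat\eta=X^{-d}\hat p$ on the line $\operatorname{Re}X=\sigma$. The integrals converge absolutely, since $\|\hat q_\rho\|\|\hat p\|=O(|X|^{-1-\kappa})$ uniformly in $\rho$. The multipliers that arise are

$$
(X/\bar X)^de(X,1)\quad\text{and}\quad(X/\bar X)^dk(X,\rho).
$$

Each point of the line is the centre of a disc of radius $|X|/4$ in $\Sigma$. By Cauchy's estimates, the $BV$ norms of these multipliers are at most $C\sigma^{-1/(2m)}$ and $C\sigma^{-1/(2m)}\rho^{-1/2}$. Lemma 2.6 now gives

$$
\Big|\int_0^\infty e^{-2\sigma w}\langle\phi-\phi_0,\eta\rangle\,dw\Big|\le C\sigma^{-1/(2m)}\|p\|_-\|q\|_+,
$$

with $C$ independent of $F$. For large $\sigma$ this is absorbed by (3.2). ∎

**Theorem 3.2.** *Let $0<\alpha\le1$, and let $\delta$ be real analytic at $0$, with $0<\delta(t)<t$ for small $t>0$. The following are equivalent.*

*(i) Hypotheses (H₁) and (H₂) hold.*

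*(ii) There are $a_0,C>0$, depending only on $\alpha$ and $\delta$, such that for all bounded nonnegative self-adjoint $A,A_1$, the solution with $\mu=0$ satisfies*

$$
|u(t)|_L\le(1+Ct)\,|u_0|_L,\qquad 0\le t\le a_0.\tag{3.3}
$$

*(iii) There are $a_0,C,N>0$ such that $|y(t;0,\lambda)|\le C(1+\lambda)^N$ for $0\le t\le a_0$ and $\lambda\ge0$.*

*If they fail, then for every sufficiently small $t>0$ the function $y(t;0,\cdot)$ is not polynomially bounded on $[0,\infty)$.*

By the Fourier transform, (iii) says that ${}^CD_t^\alpha u=\Delta u(\delta(t))$ on $\mathbb R^n$ is locally well posed with a finite loss of Sobolev derivatives. The theorem shows that the loss is either zero or infinite.

*Proof.* The choice $H=\mathbb C$, $A=0$ shows that (ii) implies (iii).

*Step 1: (i) implies (ii).* We may assume that $A$ is boundedly invertible, by adding $\varepsilon I$ and letting $\varepsilon\to0$ at the end. Take $Y,F$ from Lemma 2.5 and the corresponding $\eta,\phi$ from Lemma 3.1. Then $Y=u_0+\hat\phi$. The shift $X\mapsto X+1$ multiplies $\phi$ by $e^{-w}$, so (2.8) becomes

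$$
\eta'=-Q\phi,\qquad \eta(0)=-Lu_0,\qquad Q(w)=A+e^{-w}A_1 .
$$

Put $z=-Q^{-1}\eta$ and $\mathcal E=\langle Qz,z\rangle=\langle Q^{-1}\eta,\eta\rangle$. Then $z(0)=u_0$, $\mathcal E(0)=|u_0|_L^2$, and

$$
\mathcal E'=-2\operatorname{Re}\langle\phi,\eta\rangle+e^{-w}\langle A_1z,z\rangle\le-2\operatorname{Re}\langle\phi,\eta\rangle+\mathcal E .
$$

Multiply by $e^{-\xi w}$, where $\xi\ge2\sigma_0$, and integrate. Lemma 3.1 gives

$$
\int_0^\infty e^{-\xi w}\mathcal E(w)\,dw\le\frac{|u_0|_L^2}{\xi-1}.\tag{3.4}
$$

Since $\phi=z'-e^{-w}Q^{-1}A_1z$, integration by parts yields

$$
Y(X)=\int_0^\infty e^{-Xw}\big(Xz-e^{-w}Q^{-1}A_1z\big)\,dw .
$$

We have $\|L^{1/2}Q^{-1/2}\|\le e^{w/2}$ and $\|e^{-w}Q^{-1/2}A_1Q^{-1/2}\|\le1$. Hence both $|z|_L$ and $|e^{-w}Q^{-1}A_1z|_L$ are at most $e^{w/2}\mathcal E^{1/2}$. The Cauchy–Schwarz inequality and (3.4) give

$$
|Y(X)|_L\le\frac{|X|+1}{\operatorname{Re}X-1}\,|u_0|_L,\qquad\operatorname{Re}X\ge2\sigma_0.\tag{3.5}
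$$

For real $X$ we have $t=\tau(X)\sim X^{-1/m}$. Thus (3.3) holds with $a_0=\tau(3\sigma_0)$.

*Step 2: failure of (H₁).* For this step and the next, fix a small $t>0$ and write

$$
f(\xi)=y(t;0,\xi^2)=\sum_{n\ge0}(-1)^ny_n(t)\xi^{2n},\qquad y_0=1,\quad y_{n+1}=I^\alpha(y_n\circ\delta).
$$

All $y_n(t)$ are positive. Hence $f(i\xi)$ is the maximum modulus of $f$ on the circle of radius $\xi$, and it grows faster than every power of $\xi$.

If $\delta'(0)<1$, then $\delta(s)\le\beta s$ on $[0,t]$ for some $\beta<1$. By induction,

$$
y_n(t)\le\beta^{\alpha n(n-1)/2}\,\frac{t^{\alpha n}}{\Gamma(1+\alpha n)} .
$$

So $f$ has exponential type zero. By Lemma 2.7, it is not polynomially bounded on $\mathbb R$. This use of the Phragmén–Lindelöf principle goes back to [15].

*Step 3: (H₁) holds and (H₂) fails.* Now $\alpha=m=1$ and $b<0$. The function $v(x)=y(1/x;0,-\xi^2)$ satisfies

$$
v(x)=1+\xi^2\int_x^\infty s^{-2}v(g(s))\,ds,
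$$

and $v(1/t)=f(i\xi)$. The integral operator is positive and quasinilpotent on bounded functions. Therefore, for continuous integrable $\psi\ge0$, the function $\exp\int_x^\infty\psi$ lies below $v$ on a half-line if

$$
\psi(x)\exp\int_x^{g(x)}\psi\le\frac{\xi^2}{x^2}\tag{3.6}
$$

there. It lies above $v$ if the reverse inequality holds.

Put $c_1=2|b|$ and $c_2=|b|/2$. By (2.3), there is $x_0\ge2$ such that

$$
\tfrac12\le1-c_1/x\le g(x)-x\le1-c_2/x\qquad(x\ge x_0-1).
$$

With $c_0=0$, define positive decreasing functions $\psi_j$, $j=0,1,2$, by

$$
\psi_j\,e^{(1-c_j/x)\psi_j}=\xi^2/x^2 .
$$

Monotonicity shows that $\psi_2$ satisfies (3.6) and that $\psi_1(\cdot-1)$ satisfies its reverse. For $x=1/t\ge x_0$ it follows that

$$
\int_x^\infty\psi_2\le\log f(i\xi)\le\int_{x-1}^\infty\psi_1.\tag{3.7}
$$

The function $\psi_0$ is defined on $(0,\infty)$ and satisfies $\psi_0(s)\le\log(1+\xi^2/s^2)$. Integrating its inverse function gives

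$$
\int_0^\infty\psi_0=\xi\int_0^\infty w^{-1/2}e^{-w/2}\,dw=\sqrt{2\pi}\,\xi .
$$

Since $(1-c_1/s)\psi_1\le\psi_0$, we have $\psi_1\le(1+2c_1/s)\psi_0$. The right side of (3.7) is then at most $\sqrt{2\pi}\,\xi+O(\log^2\xi)$. Thus $f$ has exponential type at most $\sqrt{2\pi}$.

Next, $\psi_2\ge\psi_0$ and

$$
\psi_2-\psi_0+\log(\psi_2/\psi_0)=c_2\psi_2/s .
$$

Hence $\psi_2-\psi_0\ge c_2\psi_0/(2s)$ wherever $\psi_0\ge1$. For large $\xi$ and $s\le\sqrt\xi$ we have $\psi_0(s)\ge\frac12\log\xi\geq1$. Also $\int_0^x\psi_0=O(\log\xi)$. The left side of (3.7) therefore gives

$$
\log f(i\xi)\ge\sqrt{2\pi}\,\xi+\frac{c_2}8\log^2\xi-O(\log\xi).
$$

By Lemma 2.7, $f$ is not polynomially bounded on $\mathbb R$. ∎

We now pass to unbounded operators.

**Theorem 3.3.** *Assume (H₁) and (H₂), and let $0<a\le a_0$, with $a_0$ as in Step 1 above. Let $A,A_1$ be any nonnegative self-adjoint operators with $V$ dense.*

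*(a) For $u_0\in V$ and $\mu=0$, there is a weak solution $u\in C(J;V)$ satisfying (3.3).*

*(b) Suppose that the spectral measures of $A$ and $A_1$ commute. For $u_0\in H$ and $\mu=0$, exactly one $u\in C(J;H)$ satisfies (2.1) tested against $D(A)\cap D(A_1)$, and $\|u(t)\|\le(1+Ct)\|u_0\|$. In particular, weak solutions are unique.*

*(c) Under (H₃), for all $u_0\in V$, $u_a\in H$ and $\varepsilon>0$, there are a bounded control and a corresponding weak solution with $\|u(a)-u_a\|<\varepsilon$.*

*Proof.* (a) Choose increasing finite-dimensional subspaces of $V$ that contain $u_0$ and have dense union. Restrict the two quadratic forms to them, and let $u_n$ be the Galerkin solutions. They satisfy (3.3) and (3.5).

Subtract the equations at times $t$ and $t'$, and test against $u_n(t)-u_n(t')$. Since $I^\alpha$ maps bounded functions to Hölder functions of order $\alpha$,

$$
\|u_n(t)-u_n(t')\|^2\le C|t-t'|^\alpha|u_0|_L^2 .
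$$

The sequence is thus bounded in $V$ and equicontinuous in $H$. A subsequence converges weakly in $V$ at every $t$. Its limit $u$ satisfies (3.3), and it satisfies (2.1) by dominated convergence.

By (3.5) and Cauchy's estimates, the $u_n$ are uniformly Lipschitz for $|\cdot|_L$ on compact subsets of $(0,a]$. So $u$ is continuous in $V$ there. As $t\to0$, we have $u(t)\to u_0$ weakly in $V$ and $\limsup\|u(t)\|_V\le\|u_0\|_V$. This gives continuity at $0$.

(b) The scalar case of (3.3) gives $|y(t;\nu,\lambda)|\le1+Ct$ for all $\nu,\lambda\ge0$. The joint spectral calculus provides the solution $y(t;A,A_1)u_0$. For uniqueness, project onto bounded parts of the joint spectrum, where both operators are bounded.

(c) We act only on a final interval, a familiar device; compare [1]. Let $\mu$ vanish on $[0,\delta(a)]$, and put

$$
z_\mu(t)=\int_0^t(t-s)^{\alpha-1}E_{\alpha,\alpha}\big(-(t-s)^\alpha A\big)B\mu(s)\,ds,
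$$

where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. The kernel has norm $O((t-s)^{\alpha/2-1})$ from $H$ to $D(A^{1/2})$, so $z_\mu\in C(J;D(A^{1/2}))$. The function $z_\mu$ solves the undelayed system, and $z_\mu\circ\delta=0$. Adding it to the solution from (a) gives a weak solution of (1.1)–(1.2).

If $\varphi$ is orthogonal to every $z_\mu(a)$, then $B^*E_{\alpha,\alpha}(-s^\alpha A)\varphi=0$ for $0<s<a-\delta(a)$. By analyticity this holds for all $s>0$, and (H₃) gives $\varphi=0$. ∎

When $0<\delta'(0)<1$, an undelayed term of lower order does not repair the loss of derivatives.

**Proposition 3.4.** *Let $\beta=\delta'(0)\in(0,1)$. Suppose that $\lambda_n\to\infty$ and $0\le\nu_n\le\lambda_n^{1-\varepsilon}$ for some $\varepsilon\in(0,1]$. For every small $a>0$ and every $N>0$, the sequence $\lambda_n^{-N}\max_J|y(\cdot\,;\nu_n,\lambda_n)|$ is unbounded.*

*Proof.* Suppose it is bounded. We take $n$ large and omit it from the notation. Put $K=2N/\varepsilon$, and let $t_*$ attain

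$$
M_*=\max_{t\in J}|y(t)|(1+\lambda t^\alpha)^{-K}\ge1 .
$$

We claim that $M_*$ is bounded independently of $n$. We may assume $t_*>0$. With $\Lambda=1+\lambda t_*^\alpha$, we have $\Lambda^K\le|y(t_*)|\le C\lambda^N$. Hence $t_*\to0$ and $\nu t_*^\alpha\to0$. The point $s=\delta^{-1}(t_*)$ is comparable to $t_*$, so $|y|\le C|y(t_*)|$ on $[0,2s]$.

Choose a disc about $0$ on which $0<|\delta(t)/t|\le\beta_1<1$. By induction, the $k$th term of the Neumann series is $t^{\alpha k}\varphi_k(t)$, where $\varphi_k$ is holomorphic in this disc and

$$
|\varphi_k|\le\frac1{\Gamma(1+\alpha k)}\prod_{j=0}^{k-1}\big(\nu+\lambda\beta_1^{\alpha j}\big).\tag{3.8}
$$

Put $\ell=1+\log^2\Lambda$. On the half-disc $|t|<2s$, $\operatorname{Re}t>0$, it follows that

$$
|y|\le C\prod_{j\ge0}\big(1+C\Lambda\beta_1^{\alpha j}\big)\le e^{C\ell}.
$$

Since $|y(t_*)|\ge1$, the two-constants theorem gives $|y|\le C|y(t_*)|$ within distance $cs/\ell$ of $[s/2,s]$. By Cauchy's estimate, $|y'|\le C\ell|y(t_*)|/s$ on that segment. Therefore

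$$
|{}^CD_t^\alpha y(s)|\le C\ell s^{-\alpha}|y(t_*)|.
$$

For $\alpha<1$ this uses Marchaud's formula

$$
\Gamma(1-\alpha)\,{}^CD_t^\alpha y(s)=\frac{y(s)-y(0)}{s^\alpha}+\alpha\int_0^s\frac{y(s)-y(v)}{(s-v)^{1+\alpha}}\,dv .
$$

The equation at time $s$ reads $\lambda y(t_*)=-{}^CD_t^\alpha y(s)-\nu y(s)$. Hence $\Lambda\le C(1+\log^2\Lambda)$. So $\Lambda$ is bounded, and so is $M_*\le e^{C\ell}$.

By (3.8) and dominated convergence, for each $t\ge0$,

$$
y(\lambda^{-1/\alpha}t)\longrightarrow\sum_{k\ge0}\frac{(-1)^k\beta^{\alpha k(k-1)/2}\,t^{\alpha k}}{\Gamma(1+\alpha k)} .
$$

The claim makes this limit $O((1+t^\alpha)^K)$. With $t^\alpha=\xi^2$, this contradicts Step 2 of the proof of Theorem 3.2 for the delay $\beta t$. ∎

## 4. An example

Consider the system

$$
{}^CD_t^\alpha u(x,t)-\partial_x^2u(x,t)+\partial_x^4u(x,\delta(t))=\mathbf 1_\omega(x)\mu(x,t),\qquad 0<x<\pi,\tag{4.1}
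$$

with $u=\partial_x^2u=0$ at both ends, where $0<\alpha\le1$ and $\omega$ is a nonempty open subinterval. This is (1.1) in $H=L^2(0,\pi)$, with $A=-\partial_x^2$ under Dirichlet conditions and $A_1=A^2$.

In [3], the fourth derivative is paired with $\delta(t)=\sin(t/4)$. Proposition 3.4 applies to this delay with $\nu_n=n^2$ and $\lambda_n=n^4$. It gives increasing integers $n_k$ with

$$
\max_{[0,1/k]}|y(\cdot\,;n_k^2,n_k^4)|\ge n_k^k .
$$

The datum $u_0=\sum_kk\,n_k^{-k}\sin(n_kx)$ belongs to the domain of every power of $A$. Yet with $\mu=0$ there is no solution in $C([0,a];H)$ for any $a>0$, because its Fourier coefficients would be unbounded.

Now take $\delta(t)=\sin t$, the first delay in the same example. Here $\delta'(0)=1$ and $S\delta(0)=-1$. By Theorem 3.3(b), the uncontrolled problem is well posed in $L^2(0,\pi)$ on $[0,a_0]$, without loss of derivatives. Hypothesis (H₃) is classical for $\alpha=1$ and is proved in [7] for $\alpha<1$. Hence (4.1) is approximately controllable from every $u_0\in D(A)$, in any time $a\le a_0$. The same interval and the same constant $C$ serve when $A^2$ is replaced by any positive multiple of any positive power of $A$.

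Finally, consider ${}^CD_t^\alpha u=\Delta u(\delta(t))$ on $\mathbb R^n$ with three delays that all equal $t-t^2/2+O(t^3)$. Theorem 3.2 gives the following behaviour for short times.

| $\delta(t)$ | $S\delta(0)$ | $0<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|
| $1-e^{-t}$ | $-1/2$ | well posed in $L^2$ | well posed in $L^2$ |
| $2t/(2+t)$ | $0$ | well posed in $L^2$ | well posed in $L^2$ |
| $\log(1+t)$ | $1/2$ | well posed in $L^2$ | infinite loss of derivatives |

The delay that fails has the smallest lag of the three, and the failure disappears for every fractional order $\alpha<1$.
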